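\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\B}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Null controllability by noise for backward stochastic coupled systems of parabolic equations}
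\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suitable space-dependent multiplicative noises, however small, make backward stochastic parabolic systems null controllable in situations where deterministic systems are not. We prove this in two settings.

The first concerns two clamped fourth order equations on a smooth domain of $\R^n$ with bounded adapted coefficients ($W^{2,\infty}$ in space for those of the noise), to which we add $n$ independent noises with linear coefficients. Suppose that the drift coupling or the diffusion coupling has a fixed sign and stays away from zero on a set of positive measure, located anywhere. Then every nonzero bounded control operator acting on the second equation gives null controllability at any time. In particular, one real-valued control is enough.

The second concerns strongly elliptic Dirichlet systems of any order on a Lipschitz domain, with deterministic, time-independent, bounded measurable coefficients. Under a condition on the noise that one Brownian motion can satisfy, approximate and null controllability are equivalent. If all equations share the same elliptic operator, both are characterized by a Kalman condition.

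In both settings the main tool is an unconditional Lipschitz estimate, backward in time and in mean square, for the adjoint system.
\end{abstract}

\section{Introduction}

Fix $T>0$. We work on a complete filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ whose filtration is the augmented natural filtration of independent real Brownian motions $W_0,\dots,W_\ell$, where $\ell\ge0$. The spaces $L^2_{\mathcal F_T}(\Omega;X)$, $L^2_\F(0,T;X)$ and $L^\infty_\F(0,T;X)$ have their usual meaning (see \cite[Section 2.6]{LZ}).

Let $G\subset\R^n$ be a bounded connected open set with Lipschitz boundary $\Gamma$. For integers $m,N\ge1$, put $H=L^2(G;\R^N)$ and $V=H^m_0(G;\R^N)$. We write $|\cdot|$ for the norm of $H$, $\ip\cdot\cdot$ for its inner product and for the duality between $V'$ and $V$, and $\|\cdot\|$ for the operator norm in $H$. Let
\[
\mathcal A=\sum_{|\alpha|,|\beta|\le m}(-1)^{|\alpha|}\partial^\alpha\big(a_{\alpha\beta}(x)\partial^\beta\big),\qquad a_{\alpha\beta}\in L^\infty(G;\R^{N\times N}),
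\]
satisfy G\aa rding's inequality $\ip{\mathcal Av}{v}\ge c|v|_V^2-C|v|^2$ on $V$. The letters $c$ and $C$ stand for positive constants that may change between occurrences.

We study the backward system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dy-\mathcal Ay\,dt=\Big(My+\sum_{k=0}^\ell B_kY_k+Du\Big)dt+\sum_{k=0}^\ell Y_k\,dW_k(t)&&\text{in }(0,T),\\
&y(T)=y_T.
\end{aligned}\right.
\end{equation}
Here $y_T\in L^2_{\mathcal F_T}(\Omega;H)$ and $M,B_k\in L^\infty_\F(0,T;L^\infty(G;\R^{N\times N}))$. The control $u$ belongs to $L^2_\F(0,T;U)$, where $U$ is a separable Hilbert space, and $D\in\mathcal L(U;V')$. The variational theory of stochastic evolution equations \cite{Be,KR} provides a unique solution with
\[
y\in L^2_\F(\Omega;C([0,T];H))\cap L^2_\F(0,T;V),\qquad Y_k\in L^2_\F(0,T;H).
\]

\begin{definition}
System \eqref{sys} is \emph{null controllable} at time $T$ if for every $y_T$ some control gives $y(0)=0$. It is \emph{approximately controllable} at time $T$ if for every $y_T$ the states $y(0)$ obtained from all controls are dense in $H$.
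\end{definition}

Our first setting allows random coefficients.

\begin{assumption}\label{asR}
The boundary $\Gamma$ is of class $C^\infty$, $m=2$, $\mathcal A=\Delta^2$ and $\ell=n$. Moreover, $B_0\in L^\infty_\F(0,T;W^{2,\infty}(G;\R^{N\times N}))$, and $B_k=\varepsilon x_kI$ for $k=1,\dots,n$, with a constant $\varepsilon\ne0$.
\end{assumption}

\begin{theorem}\label{thmR}
Let Assumption \ref{asR} hold with $N=2$, and write
\[
M=\begin{pmatrix}a_1&a_2\\ b_1&b_2\end{pmatrix},\qquad B_0=\begin{pmatrix}a_3&a_4\\ b_4&b_3\end{pmatrix}.
\]
Suppose that there are a set $G_1\subset G$ of positive measure, a constant $\sigma>0$ and a coefficient $a\in\{a_2,-a_2,a_4,-a_4\}$ such that
\begin{equation}\label{sign}
a\ge\sigma\quad\text{a.e. in }(0,T)\times G_1,\quad\mathbb P\text{-a.s.}
\end{equation}
Then, for every nonzero $D\in\mathcal L(U;\{0\}\times L^2(G))$, system \eqref{sys} is null controllable at time $T$.
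\end{theorem}

\begin{remark}
Without the noises $W_1,\dots,W_n$, and with $a_4=b_4=0$ and $Du=(0,\chi_{G_0}u)$, this is the system of Wang \cite{W}. There null controllability is proved when $\pm a_2\ge\sigma$ on an open subset of $G_0$, and \cite[Remark 1.3]{W} asks whether $a_4$ can replace $a_2$. Theorem \ref{thmR} shows that it can, once an arbitrarily small noise is added. The set $G_1$ then need not meet the control region. One may even take $U=\R$ and $Du=(0,u\varphi)$, with any nonzero $\varphi\in L^2(G)$.

The case $\varepsilon=0$ is not covered, and the statement is false in that case: take $B_0=0$, $M$ constant and $\varphi$ an eigenfunction of $\Delta^2$.
\end{remark}

Our second setting allows arbitrary $\mathcal A$, $m$ and $N$. Define the continuous function
\begin{equation}\label{weier}
\mathfrak w(x)=\sum_{j\ge1}\lambda_j^{-1/2}\cos(\lambda_jx_1)\,e^{x_{i(j)}},\qquad\lambda_j=2^{6^j},
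\end{equation}
where $i(j)\in\{1,\dots,n\}$ is congruent to $j$ modulo $n$.

\begin{assumption}\label{asD}
The coefficients $M,B_0,\dots,B_\ell$ are deterministic and independent of $t$, and one of the following holds.
\begin{enumerate}
\item[(i)] $B_k=\beta_kI$ for $k=1,\dots,\ell$, where $(\beta_1,\dots,\beta_\ell)$ is a $C^\infty$ embedding of a neighborhood of $\overline G$ into $\R^\ell$.
\item[(ii)] $B_0=\widehat B+\varepsilon\mathfrak wI$, where $\widehat B\in W^{m,\infty}(G;\R^{N\times N})$ and $\varepsilon\neq0$. Here $\ell=0$ is allowed.
\end{enumerate}
\end{assumption}

Under this assumption, let $\mathcal K$ be the smallest subspace of $\R^N$ that satisfies $DU\subset H^{-m}(G;\mathcal K)$ and is invariant under $M(x),B_0(x),\dots,B_\ell(x)$ for a.e.\ $x\in G$.

\begin{theorem}\label{thmD}
Let Assumption \ref{asD} hold and $D\in\mathcal L(U;V')$. The following are equivalent:
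\begin{enumerate}
\item[(a)] \eqref{sys} is null controllable at every time;
\item[(b)] \eqref{sys} is null controllable at some time;
\item[(c)] \eqref{sys} is approximately controllable at some time.
\end{enumerate}
If all the $a_{\alpha\beta}(x)$ are multiples of $I$, these properties hold if and only if $\mathcal K=\R^N$.
\end{theorem}

\begin{remark}
Let $Du=\varphi(x)D_0u$, with a matrix $D_0$ and a nonzero $\varphi\in H^{-m}(G)$. Then $\mathcal K$ is spanned by the columns of the matrices
\[
F_1(x^1)\cdots F_k(x^k)D_0,\qquad 0\le k<N,\quad F_i\in\{M,B_0,\dots,B_\ell\},
\]
where the Lebesgue points $x^1,\dots,x^k$ are chosen independently of one another. For $N=1$, every $D\ne0$ gives null controllability. This includes controls on a set of positive measure and, if $n<2m$, a control at any one point of $G$.
\end{remark}

Both theorems are proved through the adjoint system
\begin{equation}\label{adj}
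dz+\mathcal A^*z\,dt=-M^\top z\,dt+\sum_{k=0}^\ell R_kz\,dW_k(t),\qquad z(0)=z_0\in H,
\end{equation}
where $R_k=-B_k^\top$. Its solution lies in $L^2_\F(\Omega;C([0,T];H))\cap L^2_\F(0,T;V)$. The observability estimate that we need is the following.

\begin{theorem}\label{thmO}
Assume one of the following:
\begin{enumerate}
\item[(i)] the hypotheses of Theorem \ref{thmR} hold;
\item[(ii)] Assumption \ref{asD} holds and, for some $\tau>0$, the identity $D^*z=0$ in $(0,\tau)\times\Omega$ implies $z_0=0$.
\end{enumerate}
Then all solutions of \eqref{adj} satisfy
\[
\E|z(T)|^2\le C\,\E\int_0^T|D^*z|_U^2\,dt .
\]
\end{theorem}

Deterministic parabolic systems behave differently. For disjoint coupling and control regions, null controllability was obtained in \cite{AL} under geometric conditions, and a minimal control time may appear \cite{ABGT}. With non-Lipschitz coefficients, a scalar operator may have a compactly supported eigenfunction \cite{Fi}, which rules out even approximate controllability.

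For backward stochastic systems with fewer controls than equations, Carleman estimates are used in \cite{LL,HP,W}, and the coupling has to be effective inside the control region. Fadili \cite{Fa} recently found a necessary and sufficient rank condition, with roots in \cite{P}, for heat systems with constant matrices and controls on an open set. That paper also describes an earlier result of Fadili and Maniar on diffusion coupling under a local sign condition. Our condition $\mathcal K=\R^N$ is the analogue of Fadili's for variable matrices. A beneficial effect of noise on unique continuation was found for wave equations in \cite{LuLiao}.

We use no Carleman estimate. Its place is taken by an energy estimate that runs in the ill-posed direction of time.

\begin{theorem}[Reverse energy estimate]\label{thmE}
Let Assumption \ref{asR} or Assumption \ref{asD} hold, and let $0<t_0<T$. There is a constant $C$, independent of $z_0$, such that the solution of \eqref{adj} satisfies
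\begin{equation}\label{rev}
\E|z(t_0)|^2+\E\int_{t_0}^T|z|_V^2\,dt\le C\,\E|z(T)|^2 .
\end{equation}
\end{theorem}

\begin{remark}
Without noise, \eqref{rev} fails on eigenfunctions of high frequency. For stochastic parabolic equations, backward uniqueness is proved in \cite{BN,BR}, and stability under an a priori bound in \cite{Lu}. Estimate \eqref{rev} needs no such bound, and so it reduces observability to a qualitative uniqueness property.
\end{remark}

\begin{remark}
The idea that multiplicative noise drives energy towards low frequencies is due to Hairer and Rosati \cite{HR}, who study homogeneous noise on the torus. Under Assumption \ref{asR} we combine it with the Dirichlet quotient of \cite{BT}. That argument uses the fourth order of the equation, and we do not claim it for second order equations. The changes of measure in Section \ref{sec4} are modelled on saturation arguments in bilinear control, such as those of \cite{DN}. The regularity of invariant projections, used in Sections \ref{sec3} and \ref{sec4}, is a form of Ouhabaz's invariance criterion \cite{Ou}.
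\end{remark}

Section \ref{sec2} collects auxiliary results. Theorem \ref{thmE} is proved in Section \ref{sec3}, Theorem \ref{thmO} in Section \ref{sec4}, and Theorems \ref{thmR} and \ref{thmD} in Section \ref{sec5}. The appendix treats the noises of Assumption \ref{asD}.

\section{Preliminary results}\label{sec2}

\subsection{The clamped bi-Laplacian}

Under Assumption \ref{asR}, $A$ denotes the positive self-adjoint operator $\Delta^2$ with $\dom A=H^4(G;\R^N)\cap V$. The first lemma says that multiplication by the coordinates moves part of any approximate eigenfunction down the spectrum.

\begin{lemma}\label{lemND}
There are $c_0,\theta,\mu_0>0$ such that, for $\mu\ge\mu_0$ and $v\in\dom A$,
\[
c_0|v|^2\le\sum_{k=1}^n|\Pi(x_kv)|^2+\mu^{-3/2}|(A-\mu)v|^2,
\]
where $\Pi$ is the spectral projection of $A$ for $(-\infty,\mu-\theta\mu^{3/4}]$.
\end{lemma}

\begin{proof}
We may take $N=1$. If the lemma fails, there are sequences $\mu=h^{-4}\to\infty$, $\theta\to0$ and $v$, with $|v|=1$, along which
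\[
\cH v\to0,\qquad\Pi(x_kv)\to0,\qquad\text{where }\cH=h^3(A-\mu).
\]
Replace $v$ by $\chi_{[-1,1]}(\cH)v$, which changes it by $o(1)$. Then $v\in C^\infty(\overline G)$, and elliptic regularity gives $|v|_{H^j}+|\cH v|_{H^j}=O(h^{-j})$ for $0\le j\le4$.

{\bf Step 1}. Put $w=x_kv$. Then $\cH w=4h^3\partial_k\Delta v+o(1)$ is bounded in $H$. Integration by parts gives $\ip{\partial_k\Delta v}{x_kv}=|\partial_kv|^2+\frac12|\nabla v|^2$, so $\ip{\cH w}w\to0$. Let $\cH_\pm$ be the positive and negative parts of $\cH$. Since
\[
\ip{\cH_-w}w\le\theta|w|^2+|\cH w|\,|\Pi w|\to0,
\]
we obtain $\ip{(\cH_++\cH_-)w}w\to0$.

{\bf Step 2}. Let $X=\sum_kX^k\partial_k$ be a smooth vector field tangent to $\Gamma$, and let $g=hXv$. As $\nabla v=0$ on $\Gamma$, we have $g\in\dom A$. Both $g$ and $\cH g=hX\cH v+h^4[\Delta^2,X]v$ are bounded in $H$. Hence
\[
\ip{\cH w}g^2\le\ip{(\cH_++\cH_-)w}w\,|\cH g|\,|g|\to0,
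\]
that is, $h^4\ip{\partial_k\Delta v}{Xv}\to0$. Apply this to the field $X^kX$ and sum over $k$, to get $h^4\ip{X\Delta v}{Xv}\to0$. Since $X\Delta v=\Delta Xv+O(h^{-2})$, an integration by parts yields $h^2\nabla Xv\to0$. Thus
\begin{equation}\label{tang}
h^2X\partial_iv\to0\quad\text{in }H,\qquad i=1,\dots,n.
\end{equation}
Choose $\rho\in C^\infty(\overline G)$ with $\rho>0$ in $G$, and with $\rho=0$ and $\nabla\rho\ne0$ on $\Gamma$. Applying \eqref{tang} to the fields $\rho\,\partial_k$ and $\rho_{x_j}\partial_k-\rho_{x_k}\partial_j$, we find
\begin{equation}\label{tang2}
h^2\rho\,\nabla^2v\to0,\qquad h^2\Big(|\nabla\rho(x)|^2\Delta v-\sum_{j,k}\rho_{x_j}\rho_{x_k}v_{x_jx_k}\Big)\to0 .
\end{equation}

{\bf Step 3}. Take $X=\rho\nabla\rho\cdot\nabla$ and $Z=X+\frac12\operatorname{div}X$. The operator $Z$ is skew-symmetric on $C^\infty(\overline G)$. By \eqref{tang2},
\begin{align*}
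o(1)=\ip{\cH v}{hZv}=h^4\ip{\Delta v}{[\Delta,Z]v}
&=2h^4\int_G\Delta v\sum_{j,k}X^k_{x_j}v_{x_jx_k}\,dx+O(h)\\
&=2h^4\int_G|\nabla\rho|^2(\Delta v)^2dx+o(1).
\end{align*}
Since $\rho^2+|\nabla\rho|^2\ge c$, this and \eqref{tang2} give $h^2\Delta v\to0$. But $h^4|\Delta v|^2=|v|^2+h\ip{\cH v}v\to1$, a contradiction.
\end{proof}

\begin{lemma}\label{lemAv}
Let $L_1,\dots,L_r$ be differential operators of order at most three with constant coefficients, and let $0<s\le1$. For $f\in L^\infty(0,s;\R^r)$, let $\cE_f(t,t')$, $0\le t'\le t\le s$, be the evolution operator of $\partial_t+A+\sum_if_i(t)L_i$. Then
\[
\|\cE_f(t,t')-e^{-(t-t')A}\|\le Cs^{1/4},
\]
where $C$ depends on $f$ only through a bound for its norm. If $f^j\to f$ weakly-$*$, then $\cE_{f^j}(t,t')\to\cE_f(t,t')$ in operator norm, uniformly in $(t,t')$.
\end{lemma}

\begin{proof}
The map $t\mapsto L_ie^{-tA}$ is norm continuous for $t>0$, and $\|L_ie^{-tA}\|\le Ct^{-3/4}$. Iterating Duhamel's formula expands $\cE_f$ in a series whose $k$-th term has norm at most $(Cs^{1/4})^k(k!)^{-1/4}$. This gives the first claim.

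The $k$-th term is a finite sum of integrals of products $f_{i_1}(t_1)\cdots f_{i_k}(t_k)$ against kernels in $L^1((0,s)^k;\mathcal L(H))$. These kernels depend continuously on $(t,t')$, so they form a compact family. The products formed with $f^j$ are bounded and converge weakly-$*$. Hence each term converges uniformly, and so does the series.
\end{proof}

\subsection{Operators generated by the noise}\label{sec22}

Under Assumption \ref{asD}, we put $A=\mathcal A^*+M^\top+\lambda$ with $\lambda$ large. Multiplying $z$ by $e^{-\lambda t}$ affects none of our statements. We may therefore write \eqref{adj} as $dz+Az\,dt=\sum_kR_kz\,dW_k$ for $t>0$, with
\begin{equation}\label{diss}
\ip{Av}v\ge c|v|_V^2,\qquad\frac d{dt}\E|z(t)|^2\le-c\,\E|z(t)|_V^2 .
\end{equation}
Let $z(t;v)$ be the solution starting from $v$. The semigroup $S(t)=e^{-tA}$ is analytic in $V'$, $H$ and $V$. In particular $S(t)$ is injective.

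For $0<h\le1$ put $J_h=(1+h^{2m}A)^{-1}$, and let $J=J_1$. Coercivity gives
\begin{equation}\label{res}
\|J_h\|\le1,\qquad\|J_h\|_{H\to V}+\|J_h\|_{V'\to H}\le Ch^{-m},\qquad\|1-J_h\|_{V\to H}\le Ch^m,
\end{equation}
and the same bounds hold for $J_h^*$. For $0<s\le1$ put
\[
R_k^s=\frac1s\int_0^sS(s-t)R_kS(t)\,dt.
\]
The mild form of the equation shows that
\begin{equation}\label{mom}
S(s)v=\E z(s;v),\qquad R_k^sv=s^{-1}\E\big[W_k(s)z(s;v)\big].
\end{equation}
Let $\mathfrak A$ be the unital algebra generated by all the $J_h$ and $R_k^s$. Define
\[
p(v)=\big(\E|z(T;v)|^2\big)^{1/2}.
\]
Since $|S(T)v|\le p(v)\le|v|$, this is a continuous Hilbertian norm on $H$. For $Q\in\mathcal L(H)$, let $[Q]$ be the larger of its operator norms for $|\cdot|$ and for $p$. Note that $[QQ']\le[Q][Q']$.

\begin{lemma}\label{lemP}
We have $[J_h]\le1$ and $[R_k^s]\le s^{-1/2}$.
\end{lemma}

\begin{proof}
By the Markov property and \eqref{diss},
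\begin{equation}\label{markov}
\E\,p(z(s;v))^2=\E|z(T+s;v)|^2\le p(v)^2\qquad(s\ge0).
\end{equation}
Also $\E|z(s;v)|^2\le|v|^2$. Now \eqref{mom} and the Cauchy--Schwarz inequality give $[S(s)]\le1$ and $[R_k^s]\le s^{-1/2}$. Finally, $J_h=\int_0^\infty e^{-t}S(h^{2m}t)\,dt$.
\end{proof}

Conditions (i) and (ii) of Assumption \ref{asD} are used only through the next lemma, whose proof is in Appendix \ref{app}.

\begin{lemma}\label{lemPhi}
There are $K>0$ and a $C^\infty$ embedding $\Phi$ of a neighborhood of $\overline G$ into some $\R^{n'}$ with the following property. For every $i\le n'$ and $0<\delta<1/2$, some $Q\in\mathfrak A$ satisfies $\|Q-J\Phi_iJ\|\le\delta$ and $[Q]\le\delta^{-K}$.
\end{lemma}

It allows us to reproduce multiplication by any smooth function at a small scale.

\begin{proposition}\label{propMult}
Let $f\in C_0^\infty(\R^n)$, $\kappa>0$ and $\nu>1$. For all sufficiently small $r>0$ and all $x_0\in\R^n$, there is $Q\in\mathfrak A$ with
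\[
\Big\|Q-f\Big(\frac{\cdot-x_0}r\Big)\Big\|_{V\to H}\le r^\kappa,\qquad[Q]\le\exp(r^{-\nu}).
\]
\end{proposition}

\begin{proof}
After rescaling $\Phi$, assume that $\Phi(\overline G)\subset(-1,1)^{n'}$. We work in the complexified spaces, with $h>0$ small.

{\bf Step 1}. Let $g$ be one of the functions $\pm\Phi_i$. The operator $I_h=J_h+h^{-2m}(1-J_h)$ satisfies $I_hJ=JI_h=J_h$ and $[I_h]\le3h^{-2m}$. Use Lemma \ref{lemPhi} to find $Q'$ with $\|Q'-JgJ\|\le h^{5m}$, and put $X=I_hQ'I_h\in\mathfrak A$. Then $\|X-J_hgJ_h\|\le9h^m$, and \eqref{res} gives
\begin{equation}\label{X}
\|X\|\le C,\qquad\|X-g\|_{V\to H}\le Ch^m,\qquad[X]\le h^{-C}.
\end{equation}

{\bf Step 2}. The identity
\[
e^{\mathrm iX}-e^{\mathrm ig}=\mathrm i\int_0^1e^{\mathrm i(1-t)X}(X-g)e^{\mathrm itg}\,dt
\]
shows that $\|e^{\mathrm iX}-e^{\mathrm ig}\|_{V\to H}\le Ch^m$. A Taylor polynomial $X'$ of $e^{\mathrm iX}$ of degree at most $C\log(1/h)$ satisfies $\|X'-e^{\mathrm iX}\|\le h^m$. Put $Z=X'J_{\sqrt h}$. Then $\|Z-e^{\mathrm ig}J_{\sqrt h}\|\le Ch^{m/2}$, so
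\[
\|Z\|\le1+Ch^{m/2},\qquad\|Z-e^{\mathrm ig}\|_{V\to H}\le Ch^{m/2},\qquad[Z]\le\exp(C\log^2h).
\]
Let $1\le L\le h^{-m/2}$, and let $\xi\in\mathbb Z^{n'}$ satisfy $|\xi|_1\le L$. The function $e^{\mathrm i\xi\cdot\Phi}$ is a product of at most $L$ factors $e^{\mathrm ig}$, and each partial product has norm at most $CL^m$ as an operator in $V$. Replace these factors by the corresponding operators $Z$, one at a time from the left. The resulting operator $Z_\xi$ satisfies
\[
\|Z_\xi-e^{\mathrm i\xi\cdot\Phi}\|_{V\to H}\le CL^{m+1}h^{m/2},\qquad[Z_\xi]\le\exp(CL\log^2h).
\]

{\bf Step 3}. Choose $\Psi\in C^\infty(\R^{n'};\R^n)$ with $\Psi(\Phi(x))=x$ on $\overline G$, and $\chi\in C_0^\infty((-\pi,\pi)^{n'})$ equal to $1$ on $[-1,1]^{n'}$. Our multiplier equals $F\circ\Phi$, where $F=\chi\,f((\Psi-x_0)/r)$. The Fourier coefficients of $F$ satisfy $|\widehat F(\xi)|\le C_k(1+r|\xi|)^{-k}$ for every $k$, uniformly in $x_0$.

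Take $L=r^{-(1+\nu)/2}$. The sum of $|\widehat F(\xi)|$ over $|\xi|_1>L$ is then $O(r^{\kappa+1})$. If $h$ is a sufficiently high fixed power of $r$, the operator $Q=\operatorname{Re}\sum_{|\xi|_1\le L}\widehat F(\xi)Z_\xi$ has both required properties.
\end{proof}

We also record a standard fact. Below, $e_1,\dots,e_N$ is the canonical basis of $\R^N$.

\begin{lemma}\label{lemB}
Let $O$ be a bounded open set, and let $\cN\subset L^2(O;\R^N)$ be a closed subspace invariant under multiplication by $C_0^\infty(O)$. Then the orthogonal projection $P$ onto $\cN$ is multiplication by a measurable field $P(x)$ of orthogonal projections of $\R^N$.
\end{lemma}

\begin{proof}
The multipliers are self-adjoint, so they commute with $P$. By bounded a.e.\ approximation, so does every $f\in L^\infty(O)$. Thus $P(fe_i)=fP(e_i)$, and $P(x)$ is the matrix with columns $P(e_i)(x)$.
\end{proof}

\section{Proof of the reverse energy estimate}\label{sec3}

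Let $z_0\ne0$ and $E(t)=\E|z(t)|^2$. The usual energy estimate bounds the integral in \eqref{rev} by $CE(t_0)$. It therefore suffices to prove that $E(t_0)\le CE(T)$.

\subsection{Random coefficients}

\begin{proof}[Proof of Theorem \ref{thmE} under Assumption \ref{asR}]
By density we may take $z_0\in V$. Since the $R_k$ are bounded in $V$, the variational theory in the triple $\dom A\subset V\subset H$ gives $z\in L^2_\F(\Omega;C([0,T];V))\cap L^2_\F(0,T;\dom A)$.

{\bf Step 1}. As long as $E>0$, define
\[
\Lambda=E^{-1}\E|\Delta z|^2,\qquad\Sigma=E^{-1}\E|(A-\Lambda)z|^2 .
\]
Note that $\Lambda\ge c$ and $\E\ip{(A-\Lambda)z}z=0$. It\^o's formula gives
\begin{equation}\label{Eprime}
|E'/E+2\Lambda|\le C
\end{equation}
and
\[
E\Lambda'=-2E\Sigma-2\E\ip{(A-\Lambda)z}{M^\top z}+\sum_{k=0}^n\E\big(|\Delta(R_kz)|^2-\Lambda|R_kz|^2\big).
\]
By Leibniz's rule,
\[
|\Delta(R_kz)|^2-\Lambda|R_kz|^2=\ip{(A-\Lambda)z}{R_k^\top R_kz}+O\big(|\Delta z|^{3/2}|z|^{1/2}\big).
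\]
H\"older's and Young's inequalities now yield
\begin{equation}\label{Lprime}
\Lambda'\le-2\Sigma+C\Sigma^{1/2}+C\Lambda^{3/4}\le-\Sigma+C\Lambda^{3/4}.
\end{equation}
In particular $(\Lambda^{1/4})'\le C$. So $\Lambda$ stays bounded, and $E>0$ on $[0,T]$ by \eqref{Eprime}.

{\bf Step 2}. With the constants of Lemma \ref{lemND}, put $\kappa=\min\{\theta/4,\sqrt{c_0}/2,c_0/(16\theta)\}$. We claim that there is $\mu_1$, independent of $z_0$, with the following property:
\begin{quote}
If $\Lambda(t_1)=\mu\ge\mu_1$ and $t_2=t_1+\mu^{-1/2}\le T$, then $\Lambda$ takes the value $\mu-\kappa\mu^{3/4}$ in $[t_1,t_2]$.
\end{quote}
Write $\gamma=\mu^{3/4}$, and suppose that $\Lambda>\mu-\kappa\gamma$ on $[t_1,t_2]$. For large $\mu$, \eqref{Lprime} implies
\begin{equation}\label{window}
|\Lambda-\mu|\le\kappa\gamma\ \text{ on }[t_1,t_2],\qquad\int_{t_1}^{t_2}\Sigma\,dt\le2\kappa\gamma .
\end{equation}
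Let $\Pi$ be as in Lemma \ref{lemND}, and put $L=E^{-1}\E|\Pi z|^2\in[0,1]$. From It\^o's formula and \eqref{Eprime},
\[
L'\ge2(\Lambda-\mu+\theta\gamma)L-CL^{1/2}+\varepsilon^2E^{-1}\sum_{k=1}^n\E|\Pi(x_kz)|^2 .
\]
The first two terms on the right add up to at least $\theta\gamma L-C/\gamma$. Since $\E|(A-\mu)z|^2=E\big(\Sigma+(\Lambda-\mu)^2\big)$, Lemma \ref{lemND} bounds the last term from below by $\varepsilon^2(c_0-\kappa^2-\gamma^{-2}\Sigma)$. Hence, for large $\mu$,
\[
L'\ge\theta\gamma L+\varepsilon^2\big(c_0/2-\gamma^{-2}\Sigma\big).
\]
Multiply by $e^{-\theta\gamma(t-t_1)}$, integrate over $[t_1,t_2]$ and use \eqref{window}. For large $\mu$ we get
\[
e^{-\theta\mu^{1/4}}\ge\varepsilon^2\Big(\frac{c_0}{4\theta\gamma}-\frac{2\kappa}\gamma\Big)\ge\frac{\varepsilon^2c_0}{8\theta}\,\mu^{-3/4}.
\]
This is false for large $\mu$, and the claim follows.

{\bf Step 3}. With $\mu'=\mu-\kappa\mu^{3/4}$, we have $\mu^{-1/2}\le4\kappa^{-1}(\mu'^{-1/4}-\mu^{-1/4})$. Fix a large $\mu_2\ge\mu_1$. Starting at $t=0$, apply the claim repeatedly while the current value of $\Lambda$ exceeds $\mu_2$. The lengths of the time intervals used add up to at most $4\kappa^{-1}(\mu_2/2)^{-1/4}$, whatever $\Lambda(0)$ is. Choose $\mu_2$ so that this is at most $t_0$.

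Then $\Lambda\le\mu_2$ at some time in $[0,t_0]$. Hence $\Lambda^{1/4}\le\mu_2^{1/4}+CT$ on $[t_0,T]$, and \eqref{Eprime} gives $E(t_0)\le CE(T)$.
\end{proof}

\subsection{Measurable principal coefficients}

Let Assumption \ref{asD} hold. We shall bound $p(v)$ from below by applying elements of $\mathfrak A$ to $v$. They carry a small piece of $v$ through a chain of growing balls, until it lies in a fixed compact set.

Let $\B$ be the unit ball. For a ball $O=B(x_0,r)\subset G$ with $r\le1$, define the isometry $\iota_O:L^2(\B;\R^N)\to H$ by $\iota_Of=r^{-n/2}f((\cdot-x_0)/r)$, extended by zero. Put
\begin{gather*}
|v|_{O,*}=\sup\big\{\ip v{\iota_O\psi}:\ \psi\in C_0^\infty(\B;\R^N),\ |\psi|_{H^m}\le1\big\},\\
\mathcal U(O,\delta)=\big\{v\in V:\ |v|_V\le r^{-2m-n},\ |v|_{L^2(O)}\le1,\ |v|_{O,*}\ge\delta\big\}.
\end{gather*}
Fix $\eta\in(0,1)$. We say that a ball $O'\subset G$ \emph{follows} $O$ if its radius is at most $2r$ and $O\cap O'$ contains a ball of radius $\eta r$.

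\begin{lemma}\label{lemStep}
There is $\delta_0>0$ such that for all $\delta>0$ and $\nu>1$ there is $r_0>0$ with the following property. If $O$ has radius $r\le r_0$, $O'$ follows $O$, and $v\in\mathcal U(O,\delta)$, then some $v'\in\mathcal U(O',\delta_0)$ satisfies $p(v')\le\exp(r^{-\nu})p(v)$.
\end{lemma}

\begin{proof}
Fix a scalar function $\phi_0\in C_0^\infty(B(0,\eta/2))$ with $L^2$ norm one. Suppose that $\phi\in C_0^\infty(\B)$ is a translate of $\phi_0$ and that $\iota_O(\phi e_i)$ is supported in $O'$. The two radii being comparable, we have $\ip{w}{\iota_O(\phi e_i)}\le C_\eta|w|_{O',*}$ for all $w\in H$. Put $\delta_0=(2\sqrt NC_\eta)^{-1}$.

Suppose that the conclusion fails for sequences $O_j,O_j',v_j$ with radii $r_j\to0$. Write $\iota_j=\iota_{O_j}$.

{\bf Step 1}. Let $\cT_j=\iota_j^*J_{r_j}\iota_j$. For $f\in L^2(\B;\R^N)$, $\psi\in C_0^\infty(\B;\R^N)$ and $w=J_{r_j}\iota_jf$, we have
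\[
\ip{\cT_jf}f\ge c\big(|w|^2+r_j^{2m}|w|_V^2\big),\qquad\ip f\psi=\ip w{\iota_j\psi}+r_j^{2m}\ip{Aw}{\iota_j\psi}.
\]
By scaling and interpolation, it follows that
\begin{equation}\label{T}
|\cT_jf|_{H^1(\B)}^2\le C\ip{\cT_jf}f,\qquad\ip f\psi^2\le C\ip{\cT_jf}f\,|\psi|_{H^m}^2 .
\end{equation}
The same holds for $\cT_j^*$. So all $\cT_j$ and $\cT_j^*$ map the unit ball into one compact set. Therefore the $\cT_j$ are uniformly approximated by their compressions to a fixed finite-dimensional space, and they form a precompact set for the operator norm.

After passing to a subsequence, we have the following.
\begin{itemize}
\item $\cT_j\to\cT$ in norm. The limit is compact and satisfies \eqref{T}, so it is injective.
\item $\iota_j^*v_j\rightharpoonup v$ in $L^2(\B;\R^N)$. Here $v\neq0$, since $L^2(\B)$ embeds compactly into $H^{-m}(\B)$.
\item A fixed translate $\phi\in C_0^\infty(\B)$ of $\phi_0$ is such that $\iota_j(\phi e_i)$ is supported in $O_j'$ for all $j$.
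\end{itemize}

{\bf Step 2}. Let $\cN$ be the closed span of the vectors
\begin{equation}\label{words}
f_0\cT f_1\cT\cdots\cT f_kv,\qquad k\ge1,\quad f_0,\dots,f_k\in C_0^\infty(\B).
\end{equation}
It is nonzero and invariant under multipliers. Letting a cut-off function increase to $1$ shows that it is also invariant under $\cT$. Let $P(x)$ be given by Lemma \ref{lemB}.

For $\psi\in C_0^\infty(\B;\R^N)$ and $t>0$, the Lax--Milgram lemma gives $g_t\in\cN$ with $(t+\cT)g_t=P\psi$. By \eqref{T},
\[
t|g_t|^2+\ip{\cT g_t}{g_t}=\ip\psi{g_t}\le C_\psi\ip{\cT g_t}{g_t}^{1/2}.
\]
As $t\to0$, therefore, $tg_t\to0$ and $\cT g_t$ is bounded in $H^1(\B)$. Hence $P\psi\in H^1(\B)$, and $P\in H^1_{\rm loc}(\B)$. The integer-valued function $\operatorname{tr}P$ must then be constant, and it is at least $1$.

It follows that $\sum_i|P(\phi e_i)|^2\ge1$. So there are an index $i$ and a finite linear combination $\mathcal W(\cT)v$ of the vectors \eqref{words} such that
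\begin{equation}\label{W}
|\mathcal W(\cT)v|<1,\qquad\ip{\mathcal W(\cT)v}{\phi e_i}>\frac1{2\sqrt N}.
\end{equation}

{\bf Step 3}. Since $\cT$ is compact, $\mathcal W(\cT_j)\iota_j^*v_j\to\mathcal W(\cT)v$ strongly. The vector $\iota_j\mathcal W(\cT_j)\iota_j^*v_j$ is a fixed linear combination of the products
\[
(f_0^jJ_{r_j})\cdots(f_{k-1}^jJ_{r_j})(f_k^jv_j),
\]
where $f^j$ denotes $f$ rescaled to $O_j$. Replace every $f^j$ by the operator of Proposition \ref{propMult}, with $\kappa=2m+n+1$ and with $(1+\nu)/2$ in place of $\nu$. Each factor in parentheses is bounded and changes by $O(r_j)$. For large $j$ we obtain $Q_j\in\mathfrak A$ with
\[
[Q_j]\le\exp(r_j^{-\nu}),\qquad|Q_jv_j-\iota_j\mathcal W(\cT)v|\to0 .
\]
Put $v_j'=J_{r_j^2}Q_jv_j$. By \eqref{res}, $|(1-J_{r_j^2}^*)\iota_j(\phi e_i)|\le Cr_j^m$. Together with \eqref{W}, this gives, for large $j$,
\[
|v_j'|\le1,\qquad|v_j'|_V\le Cr_j^{-2m}\le(2r_j)^{-2m-n},\qquad\ip{v_j'}{\iota_j(\phi e_i)}\ge\frac1{2\sqrt N}.
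\]
Thus $v_j'\in\mathcal U(O_j',\delta_0)$ and $p(v_j')\le\exp(r_j^{-\nu})p(v_j)$, a contradiction.
\end{proof}

\begin{proposition}\label{propLow}
For every $\nu>1$ there is $C_\nu>0$ such that
\[
|v|^2\le\mu^{-2m}|v|_V^2+\exp(C_\nu\mu^\nu)\,p(v)^2\qquad\text{for all }v\in V\text{ and }\mu\ge1 .
\]
\end{proposition}

\begin{proof}
It suffices to prove that $p(v)\ge\exp(-C\mu^\nu)$ when $\mu$ is large, $|v|=1$ and $|v|_V\le\mu^m$. Extend $v$ by zero. By interpolation, $|\nabla v|\le C\mu$.

{\bf Step 1}. Let $r=\theta/\mu$, where $\theta\in(0,1)$ is to be fixed. Integrating over the centers $x\in G+\B$, we find a ball $O_0=B(x,r)$ with
\[
|v|^2_{L^2(O_0)}\ge c\big(\mu^{-2}|\nabla v|^2_{L^2(B(x,2r))}+r^n\big),
\]
where $c$ does not depend on $\theta$. Hence $v_0=v/|v|_{L^2(O_0)}$ satisfies $r|\nabla v_0|_{L^2(B(x,2r))}\le C\theta$.

If $O_0$ met $\Gamma$, then $v_0$ would vanish on a fixed proportion of $B(x,2r)$, because $\Gamma$ is Lipschitz. Poincar\'e's inequality would give $1\le C\theta$. So $O_0\subset G$ if $\theta$ is small. Poincar\'e's inequality also shows that $v_0$ is within $C\theta$ of a constant in $L^2(O_0)$. Fix $\theta$ small. Since $|v_0|_V\le C\mu^mr^{-n/2}$, there is a constant $\delta_1>0$ such that, for large $\mu$,
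\[
v_0\in\mathcal U(O_0,\delta_1),\qquad p(v_0)\le Cr^{-n/2}p(v).
\]

{\bf Step 2}. By the uniform cone property, there are $\eta\in(0,1/2)$ and $\bar t>0$, depending only on $G$, and a unit vector $e$, such that $B(x+te,2\eta t)\subset G$ for $0<t\le\bar t$. For $j\ge1$ put
\[
t_j=\tfrac r2(1+\eta)^{j-1},\qquad O_j=B(x+t_je,2\eta t_j).
\]
Then $O_{j+1}$ follows $O_j$ for $j\ge0$, as long as $t_{j+1}\le\bar t$. Take $r_0\le\min\{\eta\bar t,1/2\}$ from Lemma \ref{lemStep} with $\delta=\min\{\delta_0,\delta_1\}$. Apply that lemma along the chain, up to the first ball $O_k$ whose radius exceeds $r_0$. The radii grow geometrically, so we obtain $v_k$ with
\[
p(v_k)\le\exp(Cr^{-\nu})p(v_0),\qquad|v_k|_V\le r_0^{-2m-n},\qquad|v_k|\ge\delta_0 .
\]
The last two conditions define a compact subset of $H\setminus\{0\}$ that does not depend on $\mu$. The norm $p$ has a positive minimum on this set, and the proposition follows.
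\end{proof}

\begin{proof}[Proof of Theorem \ref{thmE} under Assumption \ref{asD}]
We have $E(T)=p(z_0)^2>0$. Apply Proposition \ref{propLow} to $z(t)$ with $\nu=3/2$, and use \eqref{diss} and \eqref{markov}. For a.e.\ $t\in(0,T)$ and all $\mu\ge1$,
\[
E'(t)\le-c\mu^{2m}\big(E(t)-\exp(C_\nu\mu^{3/2})E(T)\big).
\]
The function $F(t)=\log(E(t)/E(T))-1$ is absolutely continuous and nonincreasing. Where $F\ge C_\nu$, choose $\mu$ by $C_\nu\mu^{3/2}=F(t)$. This gives $F'\le-cF^{4m/3}$. Since $4m/3>1$, we conclude that
\[
F(t_0)\le C_\nu+Ct_0^{-3/(4m-3)},
\]
whatever $F(0)$ is.
\end{proof}

\section{Proof of the observability estimate}\label{sec4}

Under Assumption \ref{asD}, define
\begin{equation}\label{q}
q_\tau(v)=\Big(\E\int_0^\tau|D^*z(t;v)|_U^2\,dt\Big)^{1/2},\qquad v\in H,\quad\tau>0.
\end{equation}

In the setting of Theorem \ref{thmR} we modify this definition. We may assume that $\Omega$ is the Wiener space. Extend $M$ and $B_0$ to $t>T$ by constant matrices that satisfy \eqref{sign}. Let $\mathcal C$ be the class of all adapted pairs $(M,B_0)$ on $(0,\infty)$ with the same bounds as the given pair and satisfying the same condition \eqref{sign}. Then $q_\tau(v)$ denotes the infimum over $\mathcal C$ of the right-hand side of \eqref{q}.

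In both cases $q_\tau$ is positively homogeneous and Lipschitz on $H$. Given $\mathcal F_s$, the coefficients shifted by $s$ form a member of $\mathcal C$, or are unchanged under Assumption \ref{asD}. Therefore
\begin{equation}\label{dp}
\E\,q_\tau(z(s))^2\le\E\int_s^{s+\tau}|D^*z|_U^2\,dt .
\end{equation}

\begin{proposition}\label{propR}
Under the hypotheses of Theorem \ref{thmR}, $q_\tau(v)>0$ for all $\tau>0$ and $v\ne0$.
\end{proposition}

\begin{proof}
Let $\cZ=\{v\in H:q_\tau(v)=0\text{ for some }\tau>0\}$. This set need not be a subspace, but $\cZ^\perp$ is a closed subspace. We show that $\cZ^\perp=H$.

{\bf Step 1}. Let $v\in\cZ$ be arbitrary, with $q_\tau(v)=0$ and $\tau\le1$. There are solutions $z^j$ starting from $v$, with coefficients in $\mathcal C$, such that $\E\int_0^\tau|D^*z^j|_U^2dt\to0$. The mild form of \eqref{adj} gives
\begin{equation}\label{short}
\lim_{s\to0}\ \sup_j\ \sup_{t\le s}\E|z^j(t)-v|^2=0 .
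\end{equation}
Hence $D^*v=0$, and so $DU\subset\cZ^\perp$. We claim that
\begin{equation}\label{hide}
\lim_{j\to\infty}\E\ip{z^j(s)}\phi^2=0\qquad\text{for all }\phi\in\cZ^\perp\text{ and }0<s<\tau .
\end{equation}
Indeed, $\ip\cdot\phi$ vanishes wherever $q_{\tau-s}$ does, and $V$ embeds compactly into $H$. So for every $\delta>0$,
\[
|\ip w\phi|\le\delta|w|_V+C_\delta\,q_{\tau-s}(w)\qquad(w\in V).
\]
The energy estimates in $H$ and $V$ show that $\E|z^j(s)|_V^2$ is bounded in $j$. Now \eqref{hide} follows from \eqref{dp}.

{\bf Step 2}. Let $0<s<\tau$ and $\xi\in C^1([0,s];\R^n)$, with $\xi(0)=0$. By Girsanov's theorem, $\widetilde W_0=W_0$ and $\widetilde W_k=W_k-\xi_k/\varepsilon$, $1\le k\le n$, are independent Brownian motions on $[0,s]$ under a probability $\widetilde{\mathbb P}$. Its density belongs to $L^2(\Omega)$ and does not depend on $j$. The process
\[
\widetilde z^{\,j}(t)=\exp\Big(\xi(t)\cdot x+\int_0^t|\xi(t')|^4dt'\Big)z^j(t)
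\]
solves the equation of $z^j$ with $W$ replaced by $\widetilde W$ and $\Delta^2$ replaced by $A_{\xi(t)}$, where
\[
A_\xi=(\Delta-2\xi\cdot\nabla+|\xi|^2)^2-|\xi|^4 .
\]
Let $\cE(t,t')$ be the evolution operator of $\partial_t+A_{\xi(t)}$, and suppose that $\|\cE(t,t')\|\le2$ for $0\le t'\le t\le s$. The mild form of the equation and Gronwall's inequality give $\widetilde\E|\widetilde z^{\,j}(t)|^2\le C|v|^2$, and then
\[
|\widetilde\E\,\widetilde z^{\,j}(s)-\cE(s,0)v|\le Cs|v|,
\]
with $C$ independent of $j$, $s$ and $\xi$. For $\phi\in\cZ^\perp$, \eqref{hide} implies $\widetilde\E\ip{z^j(s)}\phi\to0$. Consequently,
\begin{equation}\label{gir}
\big|\ip{\cE(s,0)v}{e^{-\xi(s)\cdot x}\phi}\big|\le Cs\,|v|\,|e^{-\xi(s)\cdot x}\phi| .
\end{equation}

{\bf Step 3}. We apply \eqref{gir} to two kinds of paths. First take $\xi(t)=t\xi_0/s$ and let $s\to0$. By Lemma \ref{lemAv}, $\ip v{e^{-\xi_0\cdot x}\phi}=0$. Since $v\in\cZ$ is arbitrary and the exponentials span a dense subspace of $C(\overline G)$, the space $\cZ^\perp$ is invariant under multiplication by $C(\overline G)$, and hence by $L^\infty(G)$.

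Next let $b\in\R^n\setminus\{0\}$ and $e=-b/|b|$. For real $\rho$,
\[
A_{\rho e}=\Delta^2-4\rho\,\partial_e\Delta+\rho^2(2\Delta+4\partial_e^2)-4\rho^3\partial_e .
\]
Take $\xi(t)=\rho(kt/s)e$, where $k\in\mathbb N$ and $\rho(\cdot)$ is a smooth $1$-periodic function with $\rho(0)=0$. As $k\to\infty$, the coefficients $\rho,\rho^2,\rho^3$ converge weakly-$*$ to their mean values. If $\rho$ is a tall and narrow bump, these mean values are as close as we wish to $0$, $0$ and $|b|/(4s)$.

Applying Lemma \ref{lemAv} twice, we see that $\cE(t,t')$ can be made uniformly close to the contraction $\exp(-(t-t')(A+s^{-1}b\cdot\nabla))$. Since $\xi(s)=0$, \eqref{gir} gives
\[
\big|\ip v{e^{-sA+b\cdot\nabla}\phi}\big|\le Cs\,|v|\,|\phi| .
\]
Suppose that $\phi(\cdot+tb)$ has compact support in $G$ for all $t\in[0,1]$. Then $e^{-sA+b\cdot\nabla}\phi\to\phi(\cdot+b)$ as $s\to0$. For smooth functions this follows from Duhamel's formula, and it extends to $\phi$ by mollification and contractivity. We conclude that $\phi(\cdot+b)\in\cZ^\perp$.

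{\bf Step 4}. We claim that if $\cZ^\perp$ contains $\varphi e_i$ for some scalar function $\varphi\ne0$, then it contains $L^2(G)e_i$.

Let $F$ be the largest measurable set, up to null sets, with $L^2(F)e_i\subset\cZ^\perp$. By the invariance under multiplication, $F$ has positive measure. Let $x_0\in G$ be a density point of $F$, and join it to an arbitrary $x\in G$ by a polygonal path in $G$. For small $r$, Step 3 allows us to translate $\chi_{F\cap B(x_0,r)}e_i$ along this path within $\cZ^\perp$. So $x$ is a density point of $F$ as well, and $F=G$.

Since $D\ne0$, Step 1 now gives $L^2(G)e_2\subset\cZ^\perp$.

{\bf Step 5}. Return to $v$ and $z^j$. We know that $v_2=0$. For $\varphi\in C_0^\infty(G)$, the second equation of \eqref{adj} reads
\[
\ip{z^j_2(s)}\varphi=-\int_0^s\big(\ip{a_2^jv_1}\varphi+g^j\big)dt-\int_0^s\ip{a_4^jv_1}\varphi\,dW_0+\sum_{k=0}^n\int_0^sg_k^j\,dW_k,
\]
where $|g^j(t)|+\sum_k|g_k^j(t)|\le C_\varphi|z^j(t)-v|$.

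Suppose that $\chi_{G_1}v_1\ne0$, and choose $\varphi$ close to $\chi_{G_1}v_1$ in $L^2(G)$. The coefficient $a^j$ in \eqref{sign} then satisfies $\ip{a^jv_1}\varphi\ge c>0$, uniformly in $j$, $t$ and $\omega$. By \eqref{short}, uniformly in $j$ as $s\to0$,
\begin{align*}
|\E\ip{z_2^j(s)}\varphi|&\ge cs-o(s)&&\text{if }a=\pm a_2,\\
\big(\E\ip{z_2^j(s)}\varphi^2\big)^{1/2}&\ge c\sqrt s-o(\sqrt s)&&\text{if }a=\pm a_4 .
\end{align*}
Either bound contradicts \eqref{hide} with $\phi=\varphi e_2$. Hence $\chi_{G_1}v_1=0$ for every $v\in\cZ$. Thus $\chi_{G_1}e_1\in\cZ^\perp$, and Step 4 yields $\cZ^\perp=H$.
\end{proof}

\begin{proposition}\label{propD}
Under Assumption \ref{asD}, the space $\cN=\ker q_\tau$ does not depend on $\tau$. If all the $a_{\alpha\beta}(x)$ are multiples of $I$, then $\cN=L^2(G;\mathcal K^\perp)$.
\end{proposition}

\begin{proof}
We use the notation of Section \ref{sec22}.

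{\bf Step 1}. Let $v\in\ker q_\tau$ and $0<s<\min\{\tau,1\}$. By \eqref{dp}, $z(s;v)\in\ker q_{\tau-s}$ almost surely. By \eqref{mom}, $S(s)v$ and $R_k^sv$ also lie in this closed subspace. Letting $s\to0$, we get $R_kv\in\ker q_\tau$. Moreover $D^*S(t)v=\E D^*z(t;v)=0$ in $(0,\tau)$. Consequently,
\begin{equation}\label{chaos}
D^*S(t_0)R_{k_1}S(t_1)\cdots R_{k_j}S(t_j)v=0
\end{equation}
for all $j\ge0$, all indices $k_i$, and all $t_i>0$ with $\sum_it_i<\tau$. By analyticity, \eqref{chaos} holds for all $t_i>0$.

Let $\cN$ be the set of all $v$ with this last property. It is a closed subspace, it is invariant under $S(t)$ and the $R_k$, and $D^*=0$ on $\cN\cap V$. Conversely, by Picard iteration, a subspace with these properties contains every solution that starts in it. It therefore lies in $\ker q_\tau$ for all $\tau$. This proves the first assertion.

From now on the $a_{\alpha\beta}$ are scalar. Then $L^2(G;\mathcal K^\perp)$ has the same properties, so it is contained in $\cN$.

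{\bf Step 2}. The space $\cN$ is invariant under $\mathfrak A$, and $\cN\cap V$ is dense in it. By \eqref{X}, it is invariant under multiplication by each $\Phi_i$. By the Stone--Weierstrass theorem, it is invariant under multiplication by $C(\overline G)$. Let $P(x)$ be given by Lemma \ref{lemB}.

For $\phi\in V$, both $v_h=J_hP\phi$ and $Av_h=h^{-2m}(P\phi-v_h)$ belong to $\cN$. Hence
\[
\ip{Av_h}{\phi-v_h}=\ip{Av_h}{P\phi-v_h}\ge0.
\]
So $v_h$ is bounded in $V$, and it converges weakly in $V$ to $P\phi$ as $h\to0$. It follows that $PV\subset V$, that $P\in H^m_{\rm loc}(G)$, and that
\begin{equation}\label{orth}
\ip{AP\phi}{(I-P)\psi}=0\qquad\text{for all }\phi,\psi\in V .
\end{equation}

{\bf Step 3}. Let $f=Pe_i$ and $g=(I-P)e_k$, so that $f\cdot g=0$ and $f\cdot\partial_jg=-\partial_jf\cdot g$. Let $\chi,\zeta\in C_0^\infty(G)$, with $\zeta=1$ near the support of $\chi$. In \eqref{orth}, take $\phi=e^{\xi\cdot x}\zeta e_i$ and $\psi=e^{-\xi\cdot x}\chi e_k$. The left-hand side is then a polynomial in $\xi\in\R^n$. Its homogeneous part of degree $2m-1$ is
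\[
(-1)^m\int_G\chi\sum_{j=1}^n\partial_{\xi_j}\mathfrak a(x,\xi)\,(\partial_jf\cdot g)\,dx,\qquad\mathfrak a(x,\xi)=\sum_{|\alpha|=|\beta|=m}a_{\alpha\beta}(x)\xi^{\alpha+\beta}.
\]
Thus $w=(\partial_jf\cdot g)_{1\le j\le n}$ satisfies $\nabla_\xi\mathfrak a(x,\xi)\cdot w(x)=0$ for a.e.\ $x$ and all $\xi$. Choosing $\xi=w(x)$, Euler's identity gives $\mathfrak a(x,w(x))=0$. G\aa rding's inequality implies ellipticity, so $w=0$.

We have shown that $\partial_jP=P\,\partial_jP$. Transposition gives $\partial_jP=(\partial_jP)P$. Therefore $\partial_jP=\partial_j(P^2)=2\partial_jP$, and $P$ is constant.

So $\cN=L^2(G;F)$ for a subspace $F\subset\R^N$. It is invariant under a.e.\ $B_k(x)^\top$ and, by \eqref{orth}, under a.e.\ $M(x)^\top$. Also $D^*=0$ on $H_0^m(G;F)$. By the definition of $\mathcal K$, we get $\mathcal K\subset F^\perp$, that is, $\cN\subset L^2(G;\mathcal K^\perp)$.
\end{proof}

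\begin{proof}[Proof of Theorem \ref{thmO}]
By Proposition \ref{propR} or Proposition \ref{propD}, $q_{T/2}$ vanishes only at $0$. Since $V$ embeds compactly into $H$, for every $\delta>0$ there is $C_\delta$ with
\[
|v|^2\le\delta|v|_V^2+C_\delta\,q_{T/2}(v)^2\qquad(v\in V).
\]
Take $v=z(t)$ and integrate over $(T/4,T/2)\times\Omega$. The energy estimate, \eqref{dp} and Theorem \ref{thmE} with $t_0=T/4$ give
\[
\E|z(T)|^2\le C\,\E\int_{T/4}^{T/2}|z|^2dt\le C\delta\,\E|z(T)|^2+CC_\delta\,\E\int_0^T|D^*z|_U^2\,dt .
\]
Here $C$ does not depend on $\delta$. It remains to choose $\delta=1/(2C)$.
\end{proof}

\section{Proof of the null controllability}\label{sec5}

For solutions of \eqref{sys} and \eqref{adj}, It\^o's formula gives
\begin{equation}\label{dual}
\E\ip{y_T}{z(T)}-\ip{y(0)}{z_0}=\E\int_0^T\ip u{D^*z}_U\,dt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmR}]
Fix $y_T$. By Theorem \ref{thmO}, the map $D^*z\mapsto\E\ip{y_T}{z(T)}$ is a well-defined bounded linear functional on the subspace $\{D^*z:z_0\in H\}$ of $L^2_\F(0,T;U)$. It is represented by some $u\in L^2_\F(0,T;U)$. With this control, \eqref{dual} becomes $\ip{y(0)}{z_0}=0$ for all $z_0\in H$. Hence $y(0)=0$.
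\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Let $\cN$ be as in Proposition \ref{propD}. If $\cN=\{0\}$, Theorem \ref{thmO} applies at every time, and the preceding proof gives (a). Clearly (a) implies (b).

Assume that (b) holds at time $T$, and let $z_0\in\cN$. Then \eqref{dual} gives $\E\ip{y_T}{z(T)}=0$ for all $y_T$. Hence $z(T)=0$, so $S(T)z_0=0$ and $z_0=0$. Thus (a) and (b) are both equivalent to $\cN=\{0\}$.

By \eqref{dual} with $y_T=0$, the space $\cN$ is the orthogonal complement of the set of states $y(0)$ produced by the controls. By linearity, (c) is also equivalent to $\cN=\{0\}$. The last assertion of the theorem now follows from Proposition \ref{propD}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lemPhi}}\label{app}

Since $\|(S(t)-1)J_h\|\le t\|AJ_h\|\le2th^{-2m}$, we have
\begin{equation}\label{Rs}
\|J_h(R_k^s-R_k)J\|+\|J(R_k^s-R_k)J_h\|\le Csh^{-2m}.
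\end{equation}
In case (i) of Assumption \ref{asD}, take $\Phi=(\beta_1,\dots,\beta_\ell)$ and $Q=-JR_i^sJ$ with $s=c\delta$. The conclusion follows from \eqref{Rs} and Lemma \ref{lemP}.

In case (ii), we take $\Phi(x)=(e^{2x_1},\dots,e^{2x_n})$. A difference of two resolvents will isolate one term of \eqref{weier}, and squaring that term will recover its amplitude. Fix $i$, let $j\ge2$ satisfy $i(j)=i$, and write
\[
\lambda=\lambda_j,\qquad w=\cos(\lambda x_1)e^{x_i},\qquad\Theta=J_{\lambda^{-7/6}}-J_{\lambda^{-5/6}} .
\]
Split $R_0=R_<-\varepsilon\lambda^{-1/2}w+R_>$, where $R_>$ collects the terms of the series with index larger than $j$. Since $\lambda_{j-1}=\lambda^{1/6}$ and $\lambda_{j+1}=\lambda^6$,
\[
\|R_<\|_{V\to V}\le C\lambda^{m/6},\qquad\|R_>\|\le C\lambda^{-3}.
\]
We also have $\|w\|_{V\to V}\le C\lambda^m$. Integrating by parts $m$ times in $x_1$ gives $\|w\|_{V\to V'}\le C\lambda^{-m}$. Hence, by \eqref{res},
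\[
\|\Theta R_<\|_{V\to H}\le C\lambda^{-2m/3},\qquad\|\Theta w-w\|_{V\to H}\le C\lambda^{-m/6}.
\]
These bounds, and the same bounds for $A^*$ and $R_0^\top$, show that in operator norm
\[
\lambda^{1/2}\Theta R_0J=-\varepsilon wJ+O(\lambda^{-1/6}),\qquad\lambda^{1/2}JR_0\Theta=-\varepsilon Jw+O(\lambda^{-1/6}).
\]
Next, $2w^2=e^{2x_i}+\cos(2\lambda x_1)e^{2x_i}$, and the last term has norm $O(\lambda^{-m})$ from $V$ to $V'$. Using \eqref{Rs} with $s=\lambda^{-3m-2}$, we conclude that
\[
Q_j=2\varepsilon^{-2}\lambda\,JR_0^s\Theta^2R_0^sJ\in\mathfrak A
\]
satisfies
\[
\|Q_j-Je^{2x_i}J\|\le C\lambda_j^{-1/6},\qquad[Q_j]\le C\lambda_j^{3m+3}.
\]
Given $\delta$, take the first $j\ge2$ with $i(j)=i$ and $C\lambda_j^{-1/6}\le\delta$. Since $\lambda_{j+n}=\lambda_j^{6^n}$, this $\lambda_j$ is at most a fixed power of $1/\delta$. The lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{AL} F. Alabau-Boussouira and M. L\'eautaud, Indirect controllability of locally coupled wave-type systems and applications, \emph{J. Math. Pures Appl.} 99 (2013), 544--576.

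\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence, \emph{J. Math. Anal. Appl.} 444 (2016), 1071--1113.

\bibitem{BR} V. Barbu and M. R\"ockner, Backward uniqueness of stochastic parabolic like equations driven by Gaussian multiplicative noise, arXiv:1409.3692.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.

\bibitem{Be} A. Bensoussan, Stochastic maximum principle for distributed parameter systems, \emph{J. Franklin Inst.} 315 (1983), 387--406.

\bibitem{BN} Z. Brze\'zniak and M. Neklyudov, Backward uniqueness and the existence of the spectral limit for some parabolic SPDEs, arXiv:0806.0616.

\bibitem{DN} A. Duca and V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, arXiv:2101.12103.

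\bibitem{Fa} M. Fadili, A noncommutative Kalman condition for null controllability of backward stochastic parabolic systems, arXiv:2608.01836.

\bibitem{Fi} N. Filonov, Second-order elliptic equation of divergence form having a compactly supported solution, \emph{J. Math. Sci.} 106 (2001), 3078--3086.

\bibitem{HR} M. Hairer and T. Rosati, Spectral gap for projective processes of linear SPDEs, arXiv:2307.07472.

\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability results for stochastic coupled systems of fourth- and second-order parabolic equations, arXiv:2003.01334.

\bibitem{KR} N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.

\bibitem{LL} H. Li and Q. L\"u, Null controllability for some systems of two backward stochastic heat equations with one control force, \emph{Chin. Ann. Math. Ser. B} 33 (2012), 909--920.

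\bibitem{Lu} Q. L\"u, Carleman estimate for stochastic parabolic equations and inverse stochastic parabolic problems, \emph{Inverse Problems} 28 (2012), 045008.

\bibitem{LuLiao} Q. L\"u and Z. Liao, Unique continuation property for stochastic wave equations, arXiv:2601.21854.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, Cham, 2021.

\bibitem{Ou} E. M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, Princeton, 2005.

\bibitem{P} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{W} Y. Wang, Null controllability for stochastic coupled systems of fourth order parabolic equations, arXiv:2311.18556.

\end{thebibliography}

\end{document}
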